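\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib}
\newcommand{\eps}{\epsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\renewcommand{\P}{\mathcal P}
\newcommand{\poly}{\mathsf{poly}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{Agnostic Learning of Projection-Closed Classes\\ on Symmetric Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether agnostic learning on a symmetric distribution over $\zo^n$ can be substantially harder than on the uniform distribution. We show that in the statistical query (SQ) model it cannot, for any concept class that is closed under fixing, negating and identifying variables.

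We prove that if such a class is $\eps$-approximated in $\ell_1$ distance by polynomials of degree $d$ on the uniform distribution, then it is $2\eps$-approximated by polynomials of degree $O(d)$ on every layer of the hypercube. The same holds on every product distribution, and on every product distribution conditioned on a layer. We also prove a converse for dense layers, those whose relative Hamming weight is bounded away from $0$ and $1$. It follows that an SQ learner of complexity $T$ for a single symmetric distribution with half of its mass on dense layers yields a learner for all symmetric and product distributions, with running time $T^{O(1)}$ and excess error larger by a constant factor. The $n^{O(\log(1/\eps))}$ bound of \citet{FK15} for disjunctions is a special case.
\end{abstract}

\section{Introduction}
An agnostic learner receives arbitrarily labeled random examples and has to predict nearly as well as the best function in a concept class $\C$. Most efficient algorithms in this model make an assumption about the distribution of the example points, and on $\zo^n$ the usual assumption is uniformity. The uniform case is well understood. If $\C$ is approximated in $\ell_1$ distance by polynomials of degree $d$, then $\ell_1$ regression learns it in time $n^{O(d)}$ \citep{KKMS08}. Under mild conditions on $\C$, no statistical query (SQ) algorithm does substantially better \citep{DFTWW15}.

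Two standard ways to relax uniformity are to keep only the independence of the variables, which gives product distributions, or only the invariance under permutations, which gives symmetric distributions. \citet{BOW08} extended noise sensitivity bounds from the uniform distribution to product distributions. \citet{Wim10} developed noise sensitivity for symmetric distributions and learned halfspaces on them in time $n^{O(1/\eps^4)}$. \citet{FK15} learned disjunctions on symmetric distributions in time $n^{O(\log(1/\eps))}$, using an explicit construction tailored to that class. They also showed that low-degree polynomials no longer suffice in this setting: one needs a richer basis, such as a separate polynomial for each Hamming weight.

In each of these cases the final bound resembles the one for the uniform distribution. We ask whether this has to happen. Is some symmetric distribution much harder than the uniform one, for some reasonable class? Is some non-degenerate symmetric distribution much easier?

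\subsection{Our Results}
We answer both questions in the negative for SQ algorithms. A \emph{projection} is a map $\pi:\zo^m\to\zo^n$ in which every output bit is a constant, an input bit or a negated input bit. A class $\C$ of Boolean functions on $\zo^n$ is \emph{projection-closed} if $f\circ\pi\in\C$ for every $f\in\C$ and every projection $\pi:\zo^n\to\zo^n$. Disjunctions (including constants), halfspaces and intersections of $k$ halfspaces are projection-closed. So are decision trees, DNF formulas and bounded-depth circuits of a given size.

The \emph{layer} $S_r$ is the set of points of Hamming weight $w(x)=r$, and $\D_r$ is the uniform distribution on it. The layer is \emph{$\alpha$-dense} if $\alpha n\le r\le(1-\alpha)n$. A \emph{layered polynomial} of degree $d$ is a function that agrees on each layer with some polynomial of degree at most $d$. These functions form the space used by \citet{FK15}.

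We call a distribution \emph{weighted symmetric} if its probability mass function is $\phi(w(x))\mu(x)$ for a product distribution $\mu$ and an arbitrary $\phi\ge0$. This is the Boolean case of weighted exchangeability \citep{TBCR19}. It includes all symmetric distributions and all product distributions, as well as the Curie--Weiss model at any temperature and with any external fields.

\begin{theorem}\label{th:main}
Let $\C$ be projection-closed and let $\D$ be a symmetric distribution with at least half of its mass on $\alpha$-dense layers. Suppose that an SQ algorithm agnostically learns $\C$ on $\D$ with excess error $\eps$ using $T$ queries of tolerance $1/T$, where $T\ge\max\{n,1/\eps\}$. Then $\ell_1$ regression over layered polynomials agnostically learns $\C$ on every weighted symmetric distribution with excess error $17\eps$ in time $T^{O_\alpha(1)}$.
\end{theorem}

The uniform distribution $\U$ qualifies as $\D$, with $\alpha=1/4$. The assumed algorithm may depend on $\D$ and be computationally unbounded. The resulting algorithm does not need to know its distribution.

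Theorem~\ref{th:main} rests on three comparisons of approximation degree. Let $\C'$ be the set of functions in $\C$ that depend on at most $n/2$ variables. We say that $p$ \emph{$\eps$-approximates} $f$ on $\D$ if $\E_\D[|f-p|]\le\eps$. Throughout, $n\ge2$, $d\ge1$ and $0<\alpha\le1/2$. The constants in $O(\cdot)$ are absolute, and those in $O_\alpha(\cdot)$ depend only on $\alpha$.

\begin{theorem}\label{th:layer}
Let $\C$ be projection-closed, and suppose that every function in $\C'$ is $\eps$-approximated on $\U$ by a polynomial of degree $d$. Then for every $r$, every function in $\C$ is $2\eps$-approximated on $\D_r$ by a polynomial of degree $O(d)$.
\end{theorem}

For the proof we cover the layer by randomly embedded hypercubes and take an approximating polynomial on each. These polynomials need not be consistent with each other. We average, at each point, over the cubes that contain it. This preserves the $\ell_1$ error but destroys the bound on the degree. We show, however, that the degree-$j$ part of the average has norm at most $2^{O(d)-\Omega(j)}$, so the average can be truncated at degree $O(d)$. Averaging over random shifts in place of random cubes gives a converse.

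\begin{theorem}\label{th:converse}
Let $\C$ be projection-closed and let $\D$ be a symmetric distribution supported on $\alpha$-dense layers. Suppose that every function in $\C$ is $\eps$-approximated on $\D$ by a layered polynomial of degree $d$. Then every function in $\C'$ is $2\eps$-approximated on $\U$ by a polynomial of degree $O_\alpha(d)$.
\end{theorem}

Some density assumption is needed here, since a function of $k$ variables is nearly constant on $\D_r$ when $r\ll n/k$. The third comparison concerns product distributions and their layers.

\begin{theorem}\label{th:product}
Let $\C$ be projection-closed and let $\mu$ be any product distribution.
\begin{enumerate}
\item If every function in $\C$ is $\eps$-approximated on $\U$ by a polynomial of degree $d$, then every function in $\C$ is $2\eps$-approximated on $\mu$ by a polynomial of degree $O(d)$.
\item Theorem~\ref{th:layer} remains true when $\D_r$ is replaced by $\mu$ conditioned on $S_r$, for any $r$ with $\mu(S_r)>0$.
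\end{enumerate}
\end{theorem}

The closest earlier transfer results go through noise sensitivity. Besides those of \citet{BOW08} and \citet{Wim10}, there is a recent one by \citet{CGMV26} for high-temperature Ising models. It requires a Poincar\'e inequality for single-bit updates, which fails on a layer. Noise sensitivity bounds give degree at least of order $1/\eps$ even for a single variable, so they cannot recover the bound for disjunctions.

Starting from an arbitrary $\ell_1$ approximation, one could first convert it to an $\ell_2$ approximation, as \citet{KSTV26} do on $\U$ using an announced proof of the Gotsman--Linial conjecture. This turns the exponent $d$ into $O(d^2/\eps^4)$. One could also treat a layer as an event of probability at least $1/(n+1)$ under a product distribution, but this requires an approximation with error $\eps/(n+1)$. To our knowledge, a transfer of $\ell_1$ degree with only constant losses was not known even for product distributions. Such a transfer is what makes the running times in Theorem~\ref{th:main} polynomially related.

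\subsection{Applications}
Known degree bounds for the uniform distribution now apply to all weighted symmetric distributions, with no further argument about the class.

\begin{corollary}\label{cor:apps}
On every weighted symmetric distribution, the following classes are agnostically learnable with excess error $\eps\le1/2$:
\begin{enumerate}
\item disjunctions in time $n^{O(\log(1/\eps))}$, and decision trees with $s$ leaves in time $n^{O(\log(s/\eps))}$;
\item DNF formulas of width $k$ in time $n^{O(k\log(1/\eps))}$;
\item $\mathsf{AC}^0$ circuits of size $s$ and depth $k$ in time $n^{O(\log s)^{k-1}\log(1/\eps)}$, for $s,k\ge2$;
\item intersections of $k\ge2$ halfspaces in time $n^{O(\log k\cdot\log(1/\eps)/\eps^2)}$.
\end{enumerate}
\end{corollary}

For symmetric distributions the first item is due to \citet{FK15}. Here it follows from the observation that long disjunctions are nearly constant on $\U$ and that deep leaves are rarely reached.

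\citet{FK15} point out that the characterization of \citet{DFTWW15} by polynomial degree breaks down on symmetric distributions. Our results restore it for projection-closed classes. On every distribution $\D$ as in Theorem~\ref{th:main}, the SQ complexity is determined, up to a polynomial and a constant factor in $\eps$, by the $\ell_1$ degree of $\C'$ \emph{on the uniform distribution}.

\section{Preliminaries}
We write $\langle f,g\rangle_\D=\E_\D[fg]$ and $\|f\|_\D=\sqrt{\E_\D[f^2]}$. For $I\subseteq[n]$ let $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$. The falling factorial $r^{\underline j}=j!\binom rj$ is at least $(r/e)^j$ for $j\le r$. In all proofs we assume $\eps\le1/2$, since the constant $1/2$ approximates every Boolean function within $1/2$.

Let $\mu$ be a product distribution with all biases $\mu_i=\pr[x_i=1]$ in $(0,1)$. Every function $g$ has an orthogonal decomposition $g=\sum_jg^{=j}$ into Fourier levels, where $g^{=j}$ is a polynomial of degree at most $j$. If $x'$ is obtained from $x\sim\mu$ by resampling each bit independently with probability $1-\rho$, then
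\begin{equation}\label{eq:noise}
\E[g(x)g(x')]=\sum_j\rho^j\|g^{=j}\|_\mu^2
\end{equation}
\citep[Chapter 8]{OD14}. On a layer, the role of level $j$ is played by the span $H_j$ of the polynomial
\[
\xi_j(x)=\prod_{i=1}^j(x_{2i-1}-x_{2i})
\]
and its images under permutations of the variables.

\begin{fact}[see \citealp{FM19}]\label{fact:harmonic}
Every function on $S_r$ agrees with a unique sum $\sum_{j\le\min\{r,n-r\}}h_j$ with $h_j\in H_j$. The spaces $H_j$, $0\le j\le n/2$, are pairwise non-isomorphic absolutely irreducible representations of the symmetric group, and $\dim H_j=\binom nj-\binom n{j-1}$.
\end{fact}

We use three consequences of Schur's lemma. The spaces $H_j$ are orthogonal under every symmetric distribution. The ratio of the norms under two symmetric distributions is constant on each $H_j$. Finally, an operator on functions on $S_r$ that commutes with permutations acts on each $H_j$ as a scalar.

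\begin{fact}\label{fact:hyper}
Let $p$ be a polynomial of degree at most $d$. Then $\|p\|_\U\le e^d\,\E_\U[|p|]$. If $S_r$ is $\alpha$-dense, then $\|p\|_{\D_r}\le K_\alpha^d\,\E_{\D_r}[|p|]$, where $K_\alpha$ depends only on $\alpha$.
\end{fact}

Both bounds are standard consequences of hypercontractivity. The first is Theorem 9.22 of \citet{OD14}. For the second, the log-Sobolev inequality of \citet{LY98} bounds the $\ell_4$ norm of $p$ by $2^{O_\alpha(d)}$ times its $\ell_2$ norm \citep[see][]{FKMW18}, and H\"older's inequality does the rest. We will apply Fact~\ref{fact:hyper} to best $\ell_1$ approximations of Boolean functions, which have $\ell_1$ norm at most $2$.

The next lemma will let us absorb additive $\log(1/\eps)$ terms into $O(d)$.

\begin{lemma}\label{lem:small}
Let $\C$ be a projection-closed class that contains a function of degree greater than $d$. Then $\C$ contains a function $g$ of $x_1,\ldots,x_{d+1}$ such that $\sum_{z\in\zo^{d+1}}|g(z)-p(z)|\ge1$ for every polynomial $p$ of degree at most $d$.
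\end{lemma}
\begin{proof}
Let $f\in\C$ have degree greater than $d$. After permuting variables, some monomial of its multilinear expansion is divisible by $x_1\cdots x_{d+1}$. The coefficient of this product is a nonzero multilinear polynomial in the other variables. Fix those variables so that it does not vanish, and call the result $g$. Then $\sum_z(-1)^{w(z)}g(z)$ is a nonzero integer, whereas $\sum_z(-1)^{w(z)}p(z)=0$.
\end{proof}

\subsection{Agnostic Learning}
An algorithm \emph{agnostically learns} $\C$ on $\D$ with excess error $\eps$ if the following holds for every distribution $\P$ on $\zo^n\times\zo$ with marginal $\D$ \citep{KSS94}. Given examples from $\P$, with probability at least $2/3$ it outputs $h:\zo^n\to[0,1]$ such that
\[
\E_\P[|h(x)-y|]\le\min_{f\in\C}\E_\P[|f(x)-y|]+\eps.
\]
An \emph{SQ algorithm} \citep{Kea98} receives no examples. It submits queries $q:\zo^n\times\zo\to[-1,1]$ and gets back values that differ from $\E_\P[q]$ by at most the tolerance. It must succeed for every legal choice of these values.

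\begin{theorem}[\citealp{KKMS08}; see also \citealp{FK15}]\label{th:regression}
Suppose that every $f\in\C$ is $\Delta$-approximated on $\D$ by a linear combination of $M$ fixed functions, each computable in time $\poly(n)$. Then $\ell_1$ regression over these functions agnostically learns $\C$ on $\D$ with excess error $\Delta+\eps$ in time $\poly(n,M,1/\eps)$.
\end{theorem}

Layered polynomials of degree $d$ are spanned by the $(n+1)\binom n{\le d}$ products of a layer indicator and a monomial.

\section{$\ell_1$ Approximation on Symmetric Distributions}
In this section we prove Theorems~\ref{th:layer} and~\ref{th:converse}. We first note that Theorem~\ref{th:layer} is false if projections are not allowed to negate variables.

Monotone functions are closed under fixing, permuting and identifying variables, and degree $O(\sqrt n/\eps^2)$ suffices for them on $\U$ \citep{BT96}. On the other hand, each of the $2^N$ Boolean functions on the $N$ points of the middle layer extends to a monotone function. If $p$ approximates such a function within $1/8$, then the indicator of $p\ge1/2$ differs from it in at most $N/4$ points. When $M=\binom n{\le d}\le N$, Sauer's lemma leaves at most $(eN/M)^M$ such indicators of degree $d$. Thus $2^{0.82N}(eN/M)^M\ge2^N$, which forces $M=\Omega(N)$ and $d=\Omega(n)$.

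\subsection{Averaging over Projections}\label{sec:avg}
Let $\pi$ be a random projection into $\zo^n$, let $z$ be a uniform point of its domain, and let $\nu$ be the distribution of $x=\pi(z)$. Obtain $z'$ from $z$ by flipping each bit independently with probability $1/4$, and put $x'=\pi(z')$.

\begin{lemma}\label{lem:avg}
For each $\pi$ let $p_\pi$ be a polynomial of degree at most $d$ with $\|p_\pi\|_\U\le B$, and define $G(x)=\E[p_\pi(z)\mid x]$.
\begin{enumerate}
\item $\|G\|_\nu\le B$, and $\E_\nu[|f-G|]\le\E_{\pi,z}[|f(\pi(z))-p_\pi(z)|]$ for every $f$.
\item Let $\psi$ be the orthogonal component of $G$ in some subspace of $L^2(\nu)$. If $\E[\psi(x)\psi(x')]\le\lambda\|\psi\|_\nu^2$ for some $\lambda\ge0$, then $\|\psi\|_\nu^2\le2^dB^2\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part is Jensen's inequality. For the second,
\[
\|\psi\|_\nu^2=\langle G,\psi\rangle_\nu=\E_\pi\big[\langle p_\pi,\psi\circ\pi\rangle_\U\big].
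\]
Only the levels $j\le d$ of $\psi\circ\pi$ contribute to the last inner product. By Cauchy--Schwarz and \eqref{eq:noise} with $\rho=1/2$,
\[
\|\psi\|_\nu^4\le B^2\E_\pi\sum_{j\le d}\|(\psi\circ\pi)^{=j}\|_\U^2
\le2^dB^2\E_\pi\sum_j2^{-j}\|(\psi\circ\pi)^{=j}\|_\U^2
=2^dB^2\,\E[\psi(x)\psi(x')].
\]
The claim follows from the assumption on $\psi$.
\end{proof}

Smoothing a function and then truncating it is a known way to obtain $\ell_1$ approximations \citep{FKV17}. Lemma~\ref{lem:avg} smooths a family of approximations in place of the function itself, and so pays nothing for the noise sensitivity of $f$.

For the layer $S_r$ we use the \emph{matching projection}. Let $m=\min\{r,n-r\}$ and choose distinct indices $a_1,b_1,\ldots,a_m,b_m$ uniformly at random. Set $x_{a_i}=z_i$ and $x_{b_i}=1-z_i$. Set the remaining bits to $0$ if $r\le n/2$ and to $1$ otherwise. By symmetry, $x\sim\D_r$. This embedding is well known \citep[for example,][]{Fil16}, and \citet{ABSS25} study the spectrum of a closely related walk on the middle layer. We need a bound on all eigenvalues that is uniform in $r$.

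\begin{lemma}\label{lem:eigen}
For the matching projection and every $\psi\in H_j$ with $j\le\min\{r,n-r\}$, we have $\E[\psi(x)\psi(x')]\le(4/5)^j\|\psi\|_{\D_r}^2$.
\end{lemma}
\begin{proof}
Negating all variables preserves $H_j$, so assume $r\le n/2$. Given $x$, the pairs define a uniformly random injection $M$ from the ones of $x$ to its zeros. To obtain $x'$, move the one at position $i$ to $M(i)$ when $A_i=1$, where the $A_i$ are independent Bernoulli variables with mean $1/4$.

The operator $\psi\mapsto\E[\psi(x')\mid x]$ commutes with permutations, so it acts on $H_j$ as a scalar $\lambda_j$. Choose $x\in S_r$ with $x_{2i-1}=1$ and $x_{2i}=0$ for all $i\le j$. Then $\xi_j(x)=1$, and hence
\[
\lambda_j=\E[\xi_j(x')\mid x]=\E\prod_{i=1}^j(1-A_{2i-1}-B_i),
\]
where $B_i=A_{M^{-1}(2i)}$ if $2i$ is in the image of $M$, and $B_i=0$ otherwise.

Fix $M$, and draw an arc $i\to i'$ on the vertex set $[j]$ whenever $M(2i-1)=2i'$. The components of this graph are paths and cycles. Different components involve disjoint sets of the variables $A$, so the expectation factors over components. The $i$th factor vanishes unless $A_{2i-1}=B_i$. The product over a component with $\ell$ vertices therefore vanishes unless all of its variables are equal, and its expectation is
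\[
\begin{cases}
(3/4)^\ell+(-1/4)^\ell&\text{for a cycle,}\\
(3/4)^\ell&\text{for a path starting at $i$ with $2i$ outside the image of $M$,}\\
(3/4)^{\ell+1}+(-1)^\ell(1/4)^{\ell+1}&\text{for any other path.}
\end{cases}
\]
These values are nonnegative. They are at most $(3/4)^\ell$ for paths and for cycles of length one. For longer cycles they are at most $(9/16+1/16)^{\ell/2}\le(4/5)^\ell$. Multiplying over the components gives $\lambda_j\le(4/5)^j$.
\end{proof}

\subsection{Upper Bound}
Call a Boolean function $f$ of $n$ variables \emph{$(d,\eps)$-tame} if, for every projection $\pi$ from a cube of dimension at most $n/2$, the function $f\circ\pi$ is $\eps$-approximated on $\U$ by a polynomial of degree $d$. Fixing variables of a tame function gives a tame function of the remaining variables. Under the hypothesis of Theorem~\ref{th:layer} every $f\in\C$ is tame: $f\circ\pi$ belongs to $\C'$ once dummy variables are added, and these can be averaged out of its approximation.

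The norm bound in the following lemma is needed only in Section~\ref{sec:product}.

\begin{lemma}\label{lem:layer}
For $0<\delta\le1/2$ there is $t=O(d+\log(1/\delta))$ with the following property. For every $n$ and $r$, every $(d,\eps)$-tame function $f$ on $\zo^n$ is $(\eps+\delta)$-approximated on $\D_r$ by a polynomial $p$ of degree at most $t$. If $n/4\le r\le3n/4$, then in addition $\|p\|_\U\le2e^d10^{t/2}$.
\end{lemma}
\begin{proof}
Let $\pi$ be the matching projection and let $p_\pi$ be a best degree-$d$ approximation of $f\circ\pi$. By Fact~\ref{fact:hyper}, Lemma~\ref{lem:avg} applies with $B=2e^d$. It gives a function $G$ on $S_r$ with $\E_{\D_r}[|f-G|]\le\eps$ and $\|G\|_{\D_r}\le B$.

Write $G=\sum_jh_j$ as in Fact~\ref{fact:harmonic} and let $p=\sum_{j\le t}h_j$. By Lemmas~\ref{lem:avg} and~\ref{lem:eigen},
\[
\|G-p\|_{\D_r}^2\le2^dB^2\sum_{j>t}(4/5)^j\le\delta^2
\]
for a suitable $t=O(d+\log(1/\delta))$. Hence $\E_{\D_r}[|f-p|]\le\eps+\delta$.

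Now let $n/4\le r\le3n/4$ and $j\le\min\{r,n-r\}$. We have $\|\xi_j\|_\U^2=2^{-j}$ and
\[
\|\xi_j\|_{\D_r}^2=\frac{2^j\,r^{\underline j}\,(n-r)^{\underline j}}{n^{\underline{2j}}}\ge\Big(\frac3{8e^2}\Big)^j.
\]
The ratio of the two norms is constant on $H_j$, and $4e^2/3<10$. So $\|h_j\|_\U^2\le10^j\|h_j\|_{\D_r}^2$, and orthogonality gives $\|p\|_\U^2\le10^tB^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:layer}]
If $d+1>n/2$, or if all members of $\C$ have degree at most $d$, then every $f\in\C$ is itself a polynomial of degree $O(d)$. Otherwise the function $g$ of Lemma~\ref{lem:small} lies in $\C'$, and the hypothesis implies $\eps\ge2^{-d-1}$. Now apply Lemma~\ref{lem:layer} with $\delta=\eps$.
\end{proof}

\subsection{Lower Bound on Dense Layers}
For the converse we need to know that, on a dense layer, long parities are nearly orthogonal to polynomials of low degree.

\begin{lemma}\label{lem:parity}
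Let $S_r$ be $\alpha$-dense, let $|I|\le n/2$ and let $q$ have degree at most $d$. Then
\[
\langle q,\chi_I\rangle_{\D_r}^2\le2^{d+1}e^{-\alpha^2|I|/8}\,\|q\|_{\D_r}^2.
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the matching projection and let $s$ be the number of its pairs that have exactly one element in $I$. Up to sign, $\chi_I\circ\pi$ is a parity of $s$ variables, so it is orthogonal to $q\circ\pi$ when $s>d$. By Cauchy--Schwarz,
\[
\langle q,\chi_I\rangle_{\D_r}^2\le\pr[s\le d]\,\|q\|_{\D_r}^2\le2^d\,\E[2^{-s}]\,\|q\|_{\D_r}^2.
\]

We expose part of the matching in $L=\lfloor\alpha|I|/2\rfloor$ steps; note that $L\le\alpha n/4\le n/8$. In each step we take an unexposed element of $I$ and expose it together with its partner, if it has one. Such an element exists because $2L\le|I|$.

Before each step, the rest of the matching is uniform on the unexposed indices and has at least $3\alpha n/4$ pairs. Also, at least $3n/8$ unexposed indices lie outside $I$. The chosen element is therefore matched to an index outside $I$ with conditional probability at least $(3\alpha/2)(3/8)\ge\alpha/2$. It follows that $\E[2^{-s}]\le(1-\alpha/4)^L\le2e^{-\alpha^2|I|/8}$.
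\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
We first reduce to the case $\log(1/\eps)=O_\alpha(d)$. Put $k=d+1$. If $k>\alpha n$, or if all members of $\C$ have degree at most $d$, then exact representations suffice. Otherwise consider the function given by Lemma~\ref{lem:small}. On an $\alpha$-dense layer, a setting of $x_1,\ldots,x_k$ with $i$ ones has probability
\[
r^{\underline i}(n-r)^{\underline{k-i}}/n^{\underline k}\ge(\alpha/e)^k.
\]
Taking the conditional expectation given $x_1,\ldots,x_k$ does not increase the error of a polynomial. It does not increase the degree either, because a product of $\ell$ other variables becomes $(r-x_1-\cdots-x_k)^{\underline\ell}/(n-k)^{\underline\ell}$. So the error of degree $d$ for this function is at least $(\alpha/e)^k$ on every layer in the support of $\D$, and $\eps\ge(\alpha/e)^k$.

Let $g\in\C'$. We may regard $g$ as a function of the first $m=\lfloor n/2\rfloor$ bits of $x$, which we denote by $\bar x$. For each $a\in\zo^m$, the function $f_a(x)=g(\bar x\oplus a)$ is in $\C$. Average the hypothesis over a uniform $a$. This shows that on some $\alpha$-dense layer $S_r$ the best degree-$d$ approximations $p_a$ of $f_a$ satisfy
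\[
\E_a\E_{x\sim\D_r}[|f_a(x)-p_a(x)|]\le\eps.
\]
By Fact~\ref{fact:hyper}, $\|p_a\|_{\D_r}\le B:=2K_\alpha^d$ for all $a$.

Define $G(z)=\E_{x\sim\D_r}[p_{z\oplus\bar x}(x)]$ for $z\in\zo^m$. When $z$ is uniform and independent of $x$, so is $a=z\oplus\bar x$, and $g(z)=f_a(x)$. Hence $\E_\U[|g-G|]\le\eps$. The same substitution gives
\[
\langle G,\chi_I\rangle_\U=\langle q_I,\chi_I\rangle_{\D_r}\qquad\text{for }I\subseteq[m],\quad\text{where }q_I=\E_a[\chi_I(a)\,p_a].
\]
Each $q_I$ has degree at most $d$, and Parseval's identity in $a$ gives $\sum_I\|q_I\|_{\D_r}^2=\E_a\|p_a\|_{\D_r}^2\le B^2$. By Lemma~\ref{lem:parity},
\[
\sum_{|I|>t}\langle G,\chi_I\rangle_\U^2\le2^{d+1}e^{-\alpha^2t/8}B^2.
\]
This is at most $\eps^2$ for some $t=O_\alpha(d+\log(1/\eps))=O_\alpha(d)$. The truncation of $G$ to degree $t$ then $2\eps$-approximates $g$.
\end{proof}

\section{Polynomial Approximation on Product Distributions and Their Layers}\label{sec:product}
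Let $\mu$ be a product distribution with all biases in $(0,1)$. Following \citet{BOW08}, draw $x,y\sim\mu$ independently and let $Q=Q(x,y)$ be the subcube in which the bits where $x$ and $y$ agree are fixed to their common values. Given $Q$, the point $x$ is uniform on $Q$. We may therefore regard $Q$ as a random projection with $\nu=\mu$.

\begin{lemma}\label{lem:subcube}
For every subcube $Q$, let $p_Q$ be a polynomial of degree at most $t$ whose $\ell_2$ norm under the uniform distribution on $Q$ is at most $B$. Then $G(x)=\E_{y\sim\mu}[p_{Q(x,y)}(x)]$ satisfies $\|G^{=j}\|_\mu\le2^{t/2}B\,(3/4)^{j/2}$ for all $j$.
\end{lemma}
\begin{proof}
Flipping each free bit of $Q$ with probability $1/4$ is the same as replacing each $x_i$ by $y_i$ with probability $1/4$. So the pair $(x,x')$ of Section~\ref{sec:avg} is distributed as in \eqref{eq:noise} with $\rho=3/4$. Apply Lemma~\ref{lem:avg} with $\psi=G^{=j}$ and $\lambda=(3/4)^j$.
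\end{proof}

Conditioning on a likeliest layer can increase the expectation of a nonnegative function by a factor of order $\sqrt n$. For a single Fourier level we can bound the loss independently of $n$, and with a growth rate that Lemma~\ref{lem:subcube} can absorb.

\begin{lemma}\label{lem:trace}
Suppose that $S_r$ is a layer of largest probability under $\mu$, and let $\sigma^2=\sum_i\mu_i(1-\mu_i)$. Then $\mu(S_r)\ge1/(6(1+\sigma))$, and for all $G$ and $j$,
\[
\E_\mu\big[|G^{=j}(x)|\ \big|\ x\in S_r\big]\le5\,(8/7)^{j/2}\,\|G^{=j}\|_\mu.
\]
\end{lemma}
\begin{proof}
Let $Z=\mu(S_r)$. By Chebyshev's inequality, at most $4\sigma+1$ layers carry at least $3/4$ of the mass. This gives the bound on $Z$.

Let $\phi$ equal $\mathrm{sign}(G^{=j})/Z$ on $S_r$ and $0$ elsewhere. The conditional expectation in the lemma is $\langle\phi,G^{=j}\rangle_\mu\le\|\phi^{=j}\|_\mu\|G^{=j}\|_\mu$. Let $(x,x')$ be as in \eqref{eq:noise} with $\rho=7/8$. Then
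\[
(7/8)^j\|\phi^{=j}\|_\mu^2\le\E[\phi(x)\phi(x')]\le\frac1Z\max_x\pr[x'\in S_r\mid x].
\]
Given $x$, the weight of $x'$ is a sum of independent bits. By the law of total variance, its variance $v$ is at least $\sigma^2/8$. The characteristic function of such a sum has modulus at most $e^{-2v\theta^2/\pi^2}$ for $|\theta|\le\pi$. By Fourier inversion, each value has probability at most $\min\{1,v^{-1/2}\}\le4/(1+\sigma)$. Hence $(7/8)^j\|\phi^{=j}\|_\mu^2\le24$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:product}]
Let $f\in\C$. As in the proof of Theorem~\ref{th:layer}, we may assume $\eps\ge2^{-d-1}$. By fixing the variables that are constant under $\mu$, we may also assume that all biases are in $(0,1)$.

For the first part, let $p_Q$ be a best degree-$d$ approximation of $f$ under the uniform distribution on $Q$, and define $G$ as in Lemma~\ref{lem:subcube}. Then $\E_\mu[|f-G|]\le\eps$ by Lemma~\ref{lem:avg}, and $\|G^{=j}\|_\mu\le2^{d/2}\cdot2e^d(3/4)^{j/2}$. Truncating $G$ at degree $O(d+\log(1/\eps))=O(d)$ adds at most $\eps$ to the error.

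For the second part, let $\nu$ be $\mu$ conditioned on $S_r$. We may assume $0<r<n$, since otherwise $\nu$ is a point mass. Multiplying all the odds $\mu_i/(1-\mu_i)$ by a common factor does not change $\nu$. Choose the factor so that $\mu(S_r)=\mu(S_{r+1})$. The layer probabilities are proportional to the elementary symmetric polynomials of the odds, so they are log-concave by Newton's inequalities. Thus $S_r$ is a layer of largest probability, and Lemma~\ref{lem:trace} applies.

Let $\delta=\eps/3$, let $t$ be as in Lemma~\ref{lem:layer}, and let $m_0$ be a parameter to be chosen below. For a subcube $Q$, let $m$ be its dimension and let $k$ be $r$ minus the number of its bits that are fixed to $1$. Then $Q\cap S_r$ is the $k$th layer of $Q$, and is empty unless $0\le k\le m$. We define $p_Q$ in three cases.
\begin{itemize}
\item If $m\le m_0$, let $p_Q$ be the exact representation of $f$ on $Q$.
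\item If $m>m_0$ and $m/4\le k\le3m/4$, let $p_Q$ be the polynomial that Lemma~\ref{lem:layer} gives for the $(d,\eps)$-tame function $f|_Q$ and the $k$th layer of $Q$.
\item Otherwise call $Q$ \emph{bad} and let $p_Q=0$.
\end{itemize}
Define $G$ on all of $\zo^n$ as in Lemma~\ref{lem:subcube}. Given $Q$ and the event $x\in S_r$, the point $x$ is uniform on $Q\cap S_r$. Therefore
\[
\E_\nu[|f-G|]\le\E\big[|f(x)-p_Q(x)|\ \big|\ x\in S_r\big]\le\eps+\delta+\pr[Q\text{ is bad}\mid x\in S_r].
\]

For a bad $Q$, Hoeffding's inequality gives $\pr[x\in S_r\mid Q]\le e^{-m/8}\le e^{-m_0/16}e^{-m/16}$. The dimension $m$ is a sum of independent bits with total mean $2\sigma^2$, so
\[
\E[e^{-m/16}]\le\exp\big(-2\sigma^2(1-e^{-1/16})\big)\le e^{-\sigma^2/9}.
\]
Together with the lower bound on $\mu(S_r)$, this gives
\[
\pr[Q\text{ is bad}\mid x\in S_r]\le6(1+\sigma)e^{-\sigma^2/9}e^{-m_0/16}=O(e^{-m_0/16}).
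\]
We choose $m_0=O(\log(1/\delta))$ to make this at most $\delta$.

Both $t$ and $m_0$ are $O(d)$. So every $p_Q$ has degree $O(d)$ and, by the norm bound of Lemma~\ref{lem:layer}, has norm $2^{O(d)}$ on the whole of $Q$. Lemmas~\ref{lem:subcube} and~\ref{lem:trace} now give
\[
\E_\nu[|G^{=j}|]\le2^{O(d)}\Big(\frac34\cdot\frac87\Big)^{j/2}=2^{O(d)}(6/7)^{j/2}.
\]
For some $J=O(d)$, the sum of these bounds over $j>J$ is at most $\delta$. The polynomial $\sum_{j\le J}G^{=j}$ then approximates $f$ on $\nu$ within $\eps+3\delta=2\eps$.
\end{proof}

\section{Agnostic Learning of Projection-Closed Classes}
A weighted symmetric distribution conditioned on a layer is a product distribution conditioned on that layer. Applying the second part of Theorem~\ref{th:product} on each layer, and then Theorem~\ref{th:regression}, gives the following.

\begin{corollary}\label{cor:learn}
Under the hypothesis of Theorem~\ref{th:layer}, $\ell_1$ regression over layered polynomials of degree $O(d)$ agnostically learns $\C$ on every weighted symmetric distribution with excess error $2\eps+\eps'$, in time $\poly\big(\binom n{\le d},1/\eps'\big)$.
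\end{corollary}

For the running time we used that $\binom n{\le Kd}\le\binom n{\le d}^K$ for every positive integer $K$.

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
All the classes are projection-closed, so it suffices to bound their degree on $\U$ at error $\eps/3$. For the first item, replace long disjunctions by the constant $1$ and cut trees at depth $O(\log(s/\eps))$. The second and third items follow from the Fourier tail bounds of \citet{Man95} and \citet{Tal17}. For the fourth, \citet{Kan14} bounds the noise sensitivity at rate $\eta$ by $O(\sqrt{\eta\log k})$. Smoothing at rate $\eta=\Theta(\eps^2/\log k)$ and truncating, as in \citet{FKV17}, gives degree $O(\log(1/\eps)/\eta)$.
\end{proof}

It remains to extract approximations from an SQ algorithm. We use the duality argument of \citet{DFTWW15}, with a random permutation and Schur orthogonality in place of their family of juntas.

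\begin{lemma}\label{lem:sq}
Let $\C$ be closed under permutations of the variables and let $\D$ be symmetric. Suppose that an SQ algorithm agnostically learns $\C$ on $\D$ with excess error $\eps$ using $T\ge\max\{n,1/\eps\}$ queries of tolerance $1/T$. Then there is $d\ge1$ with $\binom n{\le d}\le T^8$ such that every $f\in\C$ is $2\eps$-approximated on $\D$ by a layered polynomial of degree $d$.
\end{lemma}
\begin{proof}
Let $d$ be the least positive integer such that $d=\lfloor n/2\rfloor$ or $\binom n{d+1}\ge T^7$. Then $\binom nd\le T^7$, and so $\binom n{\le d}\le T^8$. If $d=\lfloor n/2\rfloor$, then every function is a layered polynomial of degree $d$ by Fact~\ref{fact:harmonic}. Otherwise, for all $d<j\le n/2$,
\[
\dim H_j=\binom nj\frac{n-2j+1}{n-j+1}\ge\frac1n\binom n{d+1}\ge T^6.
\]

Suppose that some $f\in\C$ has no approximation of the required kind. By linear programming duality, there is $\psi:\zo^n\to[-1,1]$ that is orthogonal under $\D$ to all layered polynomials of degree $d$ and has $\langle f,\psi\rangle_\D>2\eps$. For a permutation $\tau$ of the variables write $\psi_\tau=\psi\circ\tau$.

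Let $\phi:\zo^n\to[-1,1]$ be arbitrary. On a layer $S_r$ of positive mass, denote the components of $\phi$ and $\psi$ in $H_j$ by $\phi_j$ and $\psi_j$. We have $\psi_j=0$ for $j\le d$. For a uniformly random $\tau$, the Schur orthogonality relations give
\[
\E_\tau\big[\langle\phi,\psi_\tau\rangle_{\D_r}^2\big]=\sum_{j>d}\frac{\|\phi_j\|_{\D_r}^2\|\psi_j\|_{\D_r}^2}{\dim H_j}\le T^{-6}.
\]
By convexity the same bound holds under $\D$. Hence
\begin{equation}\label{eq:sq}
\pr_\tau\big[|\langle\phi,\psi_\tau\rangle_\D|>1/T\big]\le T^{-4}.
\end{equation}

Let $\P_\tau$ have marginal $\D$ and $\pr[y=1\mid x]=(1+\psi_\tau(x))/2$. Let $\P_0$ have marginal $\D$ and an independent uniform label. Under $\P_\tau$, a hypothesis $h$ has error $1/2-\langle h,\psi_\tau\rangle_\D$. Since $f\circ\tau\in\C$, a successful hypothesis must have $\langle h,\psi_\tau\rangle_\D>\eps\ge1/T$. The expectations of a query $q$ under $\P_\tau$ and $\P_0$ differ by $\langle\phi,\psi_\tau\rangle_\D$, where $\phi(x)=(q(x,1)-q(x,0))/2$.

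Fix the coins of the algorithm and answer each query by its expectation under $\P_0$. The queries and the hypothesis then do not depend on $\tau$. Apply \eqref{eq:sq} to each of them. Except with probability $(T+1)T^{-4}<1/4$ over $\tau$, all the answers are legal for $\P_\tau$ and the hypothesis fails. So for some $\tau$ the algorithm fails with probability at least $3/4$ against the oracle for $\P_\tau$ that answers according to $\P_0$ whenever this is legal. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $d$ from Lemma~\ref{lem:sq}. Conditioning $\D$ on the $\alpha$-dense layers at most doubles the approximation error, to $4\eps$. By Theorem~\ref{th:converse}, every function in $\C'$ is $8\eps$-approximated on $\U$ by a polynomial of degree $O_\alpha(d)$. Corollary~\ref{cor:learn} with $\eps'=\eps$ gives excess error $17\eps$ on every weighted symmetric distribution. The running time is $\binom n{\le d}^{O_\alpha(1)}\poly(1/\eps)=T^{O_\alpha(1)}$.
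\end{proof}

\end{document}
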